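# Exponential Lower Bounds for the Weighted Analytic Centers of the Nesterov–Todd Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hauser showed that, for a fixed barrier parameter, the Nesterov–Todd direction is the Newton direction of a target map whose inverse generalizes the weighted analytic centers of linear programming. We determine the worst-case conditioning of this map. Consider the standard barrier on a symmetric cone of rank at most $n$, and weights within relative spectral distance $\beta\le 1/4$ of the uniform weight. Once $\beta^2\sqrt n$ exceeds an absolute constant, the worst-case distortion of the map is $\exp(\Theta(\beta^2\sqrt n))$, and so is the amplification of perturbations by the Nesterov–Todd flow. We also construct a weighted central path such that every polygon following it to accuracy $c\beta$ in the target space has $\exp(\Omega(\beta^2\sqrt n))$ segments, where $c>0$ is an absolute constant. At this accuracy, polynomially many segments always suffice if and only if $\beta=O(n^{-1/4}\sqrt{\log n})$. The examples have integer data of magnitude $O(n)$, and their only nonlinear constraints are two $2\times2$ matrix inequalities.

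*AMS subject classification:* primary 90C25, 90C51; secondary 90C22, 90C60, 37D45.

*Key words and phrases:* symmetric cones, Nesterov–Todd flow, target map, weighted analytic centers, straight line complexity, horseshoe.

**Contents**

1. Introduction
2. A Variational Bound for the Target Map
3. Lower Bounds in the Target Framework
4. Proof of Lemma 3.2
5. Proof of Lemma 3.3
6. Proof of Lemma 3.4

## 1 Introduction

In linear programming (LP), the componentwise product of the primal and dual variables is a coordinate system on the strictly feasible domain. It is called the *target map*. The preimage of a point is a *weighted analytic center*, and the preimage of a ray is a *weighted central path*. Two properties make this map useful. Its Newton direction is the standard primal-dual search direction, and segments between well-balanced weights can be followed in few steps [16].

Hauser [9, Theorem 3.7] extended the first property to symmetric cones. For each fixed barrier parameter he constructed a target map whose Newton direction towards the center is the Nesterov–Todd (NT) direction [12, 13]. His proof uses estimates for the separation of neighboring NT trajectories [8], [9, Section 2]. They apply near the center, with constants that are left unspecified. We ask how far these estimates extend with constants independent of the data, and whether the second property survives.

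Let $E$ be a Euclidean Jordan algebra of rank $n$ with identity $e$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and open symmetric cone $K$; see [7]. We write $M(a)$ for multiplication by $a$, $P(a)$ for the quadratic representation, $\|a\|$ for the Euclidean norm and $\|a\|_\infty$ for the spectral radius. Thus
$$\|a\|_\infty\le\|a\|\le\sqrt n\,\|a\|_\infty,\qquad \|a\circ b\|\le\|a\|_\infty\|b\|.$$
A subspace $L\subset E$ and points $x_0,s_0\in K$ define a dual pair of conic programs with strictly feasible domain
$$\mathcal F=\big((x_0+L)\cap K\big)\times\big((s_0+L^\perp)\cap K\big).$$
Throughout we use the barrier $F=-\ln\det$. The barrier parameter is fixed, and after rescaling $s$ we may take it to be $1$. The corresponding center is $z_*=(x_*,x_*^{-1})$.

The *scaling point* of $z=(x,s)\in\mathcal F$ is the unique $w\in K$ with $P(w)s=x$. The NT direction $d(z)\in L\times L^\perp$ solves
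$$P(w)^{-1}d_x+d_s=x^{-1}-s. \tag{1.1}$$
Its flow is denoted by $\varphi_t$. We measure tangent vectors $\Delta\in L\times L^\perp$ in the usual scale-invariant norm
$$\|\Delta\|_z^2=\langle P(w)^{-1}\Delta_x,\Delta_x\rangle+\langle P(w)\Delta_s,\Delta_s\rangle .$$
Up to a fixed isometry of its range, Hauser's target map is a map $\gamma:\mathcal F\to E$ with
$$\gamma'(z)\,d(z)=e-\gamma(z). \tag{1.2}$$
We check in Section 2 that every $C^1$ solution of an equation of this form is an affine image of $\gamma$. The phenomena below therefore do not come from a choice made in the construction.

Let $B_\beta=\{\lambda\in E:\|\lambda-e\|_\infty\le\beta\}$. We say that a curve in $\mathcal F$ *follows* a segment $[\lambda^0,\lambda^1]$ *to accuracy* $\rho$ if, in the norm $\|\cdot\|_\infty$, its image under $\gamma$ starts within $\rho$ of $\lambda^0$, stays within $\rho$ of the segment, and ends within $\rho$ of $\lambda^1$.

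Our results concern $0<\beta\le1/4$. On $\gamma^{-1}(B_\beta)$, the maps $\gamma$ and $\varphi_t$, $0\le t\le1$, distort lengths by at most $2\exp(\beta^2\sqrt n)$ (Theorem 2.3). When $\beta^2\sqrt n$ is larger than an absolute constant, the order of this exponent is attained (Theorem 3.7). In the same range, our main result gives a weighted central path with weights in $B_\beta$ that cannot be followed to accuracy $c\beta$ with fewer than $\exp(c\beta^2\sqrt n)$ straight steps (Theorem 3.6). The directions and lengths of the steps are arbitrary. Corollary 2.4 is the corresponding upper bound.

For example, with weights within one percent of uniform, the worst-case number of steps at a suitable fixed accuracy is $\exp(\Theta(\sqrt n))$. In LP it is $O(\sqrt n)$. These statements concern the target map of one fixed barrier parameter. They do not conflict with the polynomial bounds for the usual NT algorithms, which do not track its weighted paths.

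The target maps considered in [9] come from the V-space framework of Tunçel [19] and Hauser [8]. Other notions of weighted center were studied by Monteiro–Pang [10], Sturm–Zhang [18] and Chua [4, 5]. Chua's maps lead to iteration bounds parallel to those of LP, so an exponential bound is not a general feature of weighted centers on symmetric cones. For the map satisfying (1.2), the closest results known to us are the local estimates of [8, 9], and we know of no earlier lower bound.

Counting the segments of a polygon in a neighborhood of a path is the method of Allamigeon–Benchimol–Gaubert–Joswig [1]. The count is called straight line complexity in [2]. The exponential examples of [1] concern the ordinary LP central path and use coefficients of vastly different magnitudes. Here the data are small, and the duality gap changes along the path by a factor of at most $1+\beta$.

We borrow several other ideas. Bending a central path by repeating redundant constraints is the technique of Deza–Nematollahi–Terlaky [6]. Alternating sinusoidal shears are a standard model of chaotic mixing [15], and our counting argument is a version of Smale's horseshoe [17]. The parallel frames of Section 2 express ordinary parallel transport in the symmetric space $K$. See Permenter [14] for another connection between that geometry and the NT method.

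## 2 A Variational Bound for the Target Map

A *frame* at $z=(x,s)$ is a map $g=P(w^{1/2})U$, where $U$ is a Jordan automorphism. It satisfies $g^{-1}x=g^*s=:v\in K$, and (1.1) becomes
$$g^{-1}d_x+g^*d_s=v^{-1}-v. \tag{2.1}$$
The Lie algebra of $\operatorname{Aut}(K)$ is the direct sum of the self-adjoint operators $M(a)$ and the derivations, which are skew-adjoint and annihilate $e$ [7, Chapter III]. For a smooth family of frames along a curve in $\mathcal F$ we can therefore write
$$g^{-1}\dot g=M(a)+\Omega,\qquad \nabla f:=\dot f+\Omega f,$$
where $\Omega$ is a derivation. The frames are *parallel* if $\Omega=0$. Every initial frame extends uniquely to a parallel family, obtained by replacing $g$ with $gU$, where $\dot U=-\Omega U$.

**Lemma 2.1.** *For every smooth family of frames along a curve $z$,*
$$\nabla(v^2)=v\circ(g^{-1}\dot x+g^*\dot s),\qquad \|\dot z\|_z=2\|\nabla v\|=2\|a\circ v\|. \tag{2.2}$$
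*If $v^2\in B_{1/2}$, then*
$$\|a\|\le 2^{-1/2}\|\dot z\|_z\le\|\nabla(v^2)\|\le2^{1/2}\|\dot z\|_z. \tag{2.3}$$

*Proof.* Differentiating $x=gv$ and $s=(g^*)^{-1}v$ gives
$$g^{-1}\dot x=\nabla v+a\circ v,\qquad g^*\dot s=\nabla v-a\circ v.$$
These vectors are orthogonal, because $\dot x\in L$ and $\dot s\in L^\perp$. Hence their sum and their difference both have norm $\|\dot z\|_z$. Moreover $\nabla(v^2)=2v\circ\nabla v$. This proves (2.2). If $v^2\in B_{1/2}$, the spectrum of $M(v)$ lies in $[2^{-1/2},2^{1/2}]$, which gives (2.3). $\square$

We next describe $\gamma$. The field $d$ is analytic, $d'(z_*)=-\mathrm{id}$, and every forward trajectory exists for all time and converges to $z_*$ [9, (2.3), (2.8)]. By Poincaré's linearization theorem, an analytic field with linear part $-\mathrm{id}$ at a zero is locally conjugate to that linear part by an analytic map with derivative $\mathrm{id}$ [3, Chapter 5]. Extending the conjugacy along the flow shows that
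$$\Psi(z)=\lim_{t\to\infty}\exp(t)\,(\varphi_t(z)-z_*)$$
is an injective analytic local diffeomorphism on $\mathcal F$, with $\Psi'(z_*)=\mathrm{id}$ and $\Psi\circ\varphi_t=\exp(-t)\Psi$. Put $g_*=P(x_*^{1/2})$ and
$$\gamma=e+g_*^{-1}\Psi_x+g_*\Psi_s .$$
The linear map applied here to $\Psi$ is an isomorphism from $L\times L^\perp$ to $E$, and $\gamma$ satisfies (1.2).

If a $C^1$ map $\tilde\gamma$ satisfies $\tilde\gamma'd=\tilde e-\tilde\gamma$ for a constant $\tilde e$, then
$$\tilde\gamma(z)-\tilde e=\lim_{t\to\infty}\exp(t)\big(\tilde\gamma(\varphi_t(z))-\tilde\gamma(z_*)\big)=\tilde\gamma'(z_*)\Psi(z).$$
Thus $\tilde\gamma$ is an affine image of $\gamma$. Hauser's map has the form $\tilde\gamma(z)=\mathcal X(z)s$, where $\mathcal X^*\mathcal X=P(x)$ and $\mathcal Xx^{-1}=\tilde e$ [9, (1.9), (1.10)]. So $\mathcal X(z_*)=Og_*$ for an isometry $O$ with $Oe=\tilde e$. Differentiating $\tilde\gamma=\tilde e+\mathcal X(s-x^{-1})$ at $z_*$ gives $\tilde\gamma'(z_*)=O\gamma'(z_*)$. Consequently $\tilde\gamma=O\gamma$.

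**Lemma 2.2.** *The map $\gamma$ is a diffeomorphism onto $K$. If $e+h\in K$, then in the parallel frames that start at $g_*$ along*
$$z(r)=\gamma^{-1}(e+rh),\qquad 0\le r\le1, \tag{2.4}$$
*we have $v^2=e+rh$.*

*Proof.* The image of $\gamma$ is open and star-shaped about $e$. Suppose first that it contains $e+h$. Since $r\,\partial_rz=-d$, equations (2.1) and (2.2) give $r\,\partial_r(v^2)=v^2-e$. Thus $(v^2-e)/r$ is constant. By (2.2), its limit at $0$ is $\gamma'(z_*)\partial_rz(0)=h$. This proves the formula and shows that
$$\gamma(z)\in K,\qquad \langle x,s\rangle=\operatorname{tr}\gamma(z),\qquad \det x\det s=\det\gamma(z).$$
Also $\langle x,s_0\rangle+\langle x_0,s\rangle=\langle x,s\rangle+\langle x_0,s_0\rangle$. Hence compact subsets of $K$ have compact preimages in $\mathcal F$. The image is therefore both open and closed in $K$. $\square$

**Theorem 2.3 (Upper Bound).** *Suppose that $h=\gamma(z)-e$ satisfies $\|h\|_\infty\le1/2$, and let $\chi=\|h\|_\infty\|h\|$. For all $\Delta\ne0$ and $t\ge0$, both ratios*
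$$\frac{\|\gamma'(z)\Delta\|}{\|\Delta\|_z},\qquad \exp(t)\,\frac{\|\varphi_t'(z)\Delta\|_{\varphi_t(z)}}{\|\Delta\|_z}$$
*lie between $\frac12\exp(-\chi)$ and $2\exp(\chi)$. If $\gamma(z)\in B_\beta$, then $\chi\le\beta^2\sqrt n$.*

*Proof.* Put $k=\gamma'(z)\Delta$ and $z(r,\tau)=\gamma^{-1}(e+r(h+\tau k))$. Choose frames that are parallel in $r$ and equal to $g_*$ at $r=0$. Write
$$g^{-1}\partial_rg=M(a),\qquad g^{-1}\partial_\tau g=M(b)+\Omega .$$
Equating the mixed derivatives of $g$ and taking skew-adjoint parts gives $\partial_r\Omega=-[M(a),M(b)]$. Also $\Omega=0$ at $r=0$.

Now set $\tau=0$. By Lemma 2.2, $\nabla_r(v^2)=h$ and $\nabla_\tau(v^2)=r\,k(r)$, where $k(r)=k+\Omega h$. By (2.3), $\|a\|\le\|h\|$ and $\|b\|\le r\|k(r)\|$. Hence
$$\|\partial_rk(r)\|=\|a\circ(b\circ h)-b\circ(a\circ h)\|\le2\|a\|\|b\|\|h\|_\infty\le2r\chi\|k(r)\|.$$
By Gronwall's inequality, any two values of $\|k(r)\|$ on $[0,1]$ differ by a factor of at most $\exp(\chi)$. By (2.3), the local norm of $\partial_\tau z(r,0)$ is within a factor $\sqrt2$ of $r\|k(r)\|$. The claims follow, since $k(0)=k$, $\partial_\tau z(1,0)=\Delta$ and $\partial_\tau z(\exp(-t),0)=\varphi_t'(z)\Delta$. $\square$

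**Corollary 2.4.** *Let $0<\rho\le\beta\le1/4$. Every segment in $B_\beta$ can be followed to accuracy $\rho$ by a polygon with at most $1+64(\beta/\rho)\sqrt n\exp(5\beta^2\sqrt n)$ segments.*

*Proof.* Let $|\cdot|_z$ be the Hessian norm of $F(x)+F(s)$. On $\gamma^{-1}(B_{1/2})$ it is within a factor $\sqrt2$ of $\|\cdot\|_z$, because $P(v)$ has spectrum in $[1/2,3/2]$. Measure lengths in this norm. By Theorem 2.3, with the factor $\sqrt2$ that its proof gives for $\gamma'$, the preimage of the segment has length at most $4\beta\sqrt n\exp(\beta^2\sqrt n)$. Cut it into as few arcs as possible of length at most $\ell=\rho\exp(-4\beta^2\sqrt n)/16$.

By self-concordance, $|\cdot|_{z'}$ and $|\cdot|_z$ differ by a factor of at most $2$ when $|z'-z|_z\le1/2$ [11, Theorem 2.1.1]. The chord of each arc therefore has length at most $4\ell$. As long as the image of the chord is within $\rho$ of its starting point, it lies in $B_{2\beta}$, where $\|\gamma'\Delta\|\le2\exp(4\beta^2\sqrt n)|\Delta|_z$. It thus travels at most $\rho/2$ and never leaves that neighborhood. The chords form the required polygon. $\square$

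In LP the operators $M(a)$ commute, and the exponential factors disappear from both proofs. We now show that two $2\times2$ blocks are enough to make them necessary.

## 3 Lower Bounds in the Target Framework

The example has two parts. A linear program acts as a clock: along (2.4), its variables pass near many vertices of a simplex in succession. These vertices prescribe the diagonals of two matrices with a common off-diagonal entry. As the diagonals go around suitable loops, the eigenvector angle of each block turns at a rate proportional to the sine of the other angle.

**Notational Convention 3.1.** From now on $T$ is an even integer, $N\ge2$ is an integer, and $0<\alpha\le1/T$. The constants in $O(\cdot)$ are absolute. In particular they do not depend on $T$, $N$ or $\alpha$. All statements are made for $T$ larger than an absolute constant, and in the two final theorems we fix one such $T$.

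Set
$$\omega_0=\frac14\int_0^{\ln2}\big(\operatorname{sech}t-\operatorname{sech}(t+\ln2)\big)\,dt>0,\qquad A=\frac{200}{\omega_0},\qquad\theta_j=\sqrt{AjN}.$$
We call $[\theta_{j-1},\theta_j]$ *stage* $j$. The *loop of type 1* is the closed polygon in $\mathbb R^4$ with successive vertices
$$\begin{gathered}(4,4,4,4),\quad(16,4,4,4),\quad(16,4,2,2),\quad(4,4,2,2),\\ (4,4,4,4),\quad(4,4,8,8),\quad(1,4,8,8),\quad(1,4,4,4).\end{gathered}$$
The *loop of type 2* is obtained by exchanging the first pair of coordinates with the second. For $l\in\mathbb Z$, let $Q_{N+8l},\dots,Q_{N+8l+7}$ be the vertices of the loop of type 2 if $8l\in[\theta_{j-1},\theta_j)$ for an even $j$, and of the loop of type 1 otherwise. Our program has the variables $y_0,\dots,y_{2N}$ and $u$:
$$\begin{aligned}\min\quad&\frac T2\sum_{k=0}^{2N}k^2y_k\\ \text{s.t.}\quad&y\ge0,\qquad\sum_ky_k=1,\\ &Y:=\sum_kky_k\ge0\qquad(\text{repeated }TN^2\text{ times}),\\ &X_1:=\begin{pmatrix}Q^1(y)&u\\u&Q^2(y)\end{pmatrix}\succeq0,\qquad X_2:=\begin{pmatrix}Q^3(y)&u\\u&Q^4(y)\end{pmatrix}\succeq0.\end{aligned} \tag{3.1}$$
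Here $Q(y)=\sum_ky_kQ_k\in[1,16]^4$. The conic variable is $x=(y,Y,\dots,Y,X_1,X_2)$, and the rank is $TN^2+2N+5\le2TN^2$. The coefficients are integers of magnitude at most $2TN^2$. Any positive $y$ in the simplex, together with $u=0$, is strictly feasible. The feasible set is bounded, so the dual is strictly feasible too.

Write
$$\Sigma(\vartheta)=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{pmatrix}.$$
Call $h\in E$ *admissible* if its scalar entries lie in $[0.99\alpha,3.01\alpha]$ and its two matrix blocks are
$$c_iI+\eta_i\Sigma(\vartheta_i),\qquad|c_i|\le3.01\alpha,\quad\eta_i\in[0.98\alpha,1.02\alpha],\quad\vartheta_i\in\mathbb R.$$
Then $\|h\|_\infty\le5\alpha$. Let $\bar h$ be the mean of the entries belonging to the repeated constraint, and put $m_i=\eta_i/\bar h\in[0.3,1.1]$. We study the curve (2.4) for admissible $h$.

Factor block $i$ of the scaling point as $\Lambda_i\Lambda_i^{\mathsf T}$, where
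$$\Lambda_i=\begin{pmatrix}p_i&0\\0&q_i\end{pmatrix}\begin{pmatrix}1&0\\\zeta_i&1\end{pmatrix},\qquad p_i,q_i>0,\qquad\xi_i=\ln(p_i/q_i).$$
Congruence by $\Lambda_i$, with the unique frame on each scalar coordinate, defines the *Cholesky frame*. In it,
$$X_i=\Lambda_iV_i\Lambda_i^{\mathsf T},\qquad S_i=\Lambda_i^{-\mathsf T}V_i\Lambda_i^{-1},$$
where $S_i$ is the dual block. Lemma 2.2 gives $V_i=I+O(\alpha)$. With $b_i=(V_i)_{12}$ we have
$$(X_i)_{12}=p_iq_i\big(b_i+\zeta_i(V_i)_{11}\big),\qquad(S_i)_{12}=\frac{b_i-\zeta_i(V_i)_{22}}{p_iq_i}.$$
Feasibility requires $(X_1)_{12}=(X_2)_{12}$ and $(S_1)_{12}+(S_2)_{12}=0$. So the vector $(b_i+\zeta_i(V_i)_{11})_i$ lies on the line spanned by $(p_2q_2,p_1q_1)$, and $(b_i-\zeta_i(V_i)_{22})_i$ is orthogonal to that line. The reflection in this line is
$$R=\begin{pmatrix}\tanh\delta&\operatorname{sech}\delta\\\operatorname{sech}\delta&-\tanh\delta\end{pmatrix},\qquad\delta=\ln\frac{p_2q_2}{p_1q_1}.$$
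The first vector is annihilated by $I-R$ and the second by $I+R$. Subtracting these two equations gives $(I+O(\alpha))\zeta=Rb$. Hence
$$\zeta=Rb+O(\alpha|b|)=O(\alpha). \tag{3.2}$$
The diagonal entries of $X_i$ now show that
$$\tilde Q:=(p_1^2,q_1^2,p_2^2,q_2^2)=Q(y)+O(\alpha),\qquad S_i=O(1). \tag{3.3}$$

At $r=0$ we have $b=\zeta=0$, so the Cholesky frame is $g_*$. The parallel frame on block $i$ is congruence by $\Lambda_iO_i$, where the rotation $O_i$ satisfies $O_i(0)=I$ and $\dot O_iO_i^{\mathsf T}=-\operatorname{skew}(\Lambda_i^{-1}\dot\Lambda_i)$. Indeed, this equation says that $(\Lambda_iO_i)^{-1}\frac{d}{dr}(\Lambda_iO_i)$ is symmetric. Let $\psi_i\in\mathbb R$ be $\vartheta_i$ plus twice the accumulated rotation angle of $O_i$. By Lemma 2.2,
$$V_i^2=(1+rc_i)I+r\eta_i\Sigma(\psi_i). \tag{3.4}$$
The matrix $\Lambda_i^{-1}\dot\Lambda_i$ is lower triangular, with off-diagonal entry $\dot\zeta_i-\zeta_i\dot\xi_i$. We obtain the exact equation
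$$\dot\psi_i+\dot\zeta_i=\zeta_i\dot\xi_i. \tag{3.5}$$
The angles can be detected by quadratic polynomials in $z$. From $X_iS_i=\Lambda_iV_i^2\Lambda_i^{-1}$ we get
$$(X_i)_{11}(S_i)_{11}-(X_i)_{22}(S_i)_{22}=2r\eta_i(\cos\psi_i-\zeta_i\sin\psi_i). \tag{3.6}$$

Let $T\kappa$ be the sum of the dual variables of the repeated constraint. The next lemma says that $\kappa$ selects the current vertices and advances almost uniformly with $r$.

**Lemma 3.2.** *For admissible $h$ and $r\in[0,1]$ the following hold.*

*i) $0<\kappa\le2N$ and $\sum_{|k-\kappa|\ge1}y_k<30/T$.*

*ii) There is a smooth function $\theta(r,h)$, depending on $h$ only through its scalar entries, such that*
$$\theta(0,h)=0,\qquad\partial_r\theta=\tfrac12N\bar h\,(1+O(1/T)),\qquad\kappa=N+\theta+O(1).$$

The proof is in Section 4. We may thus use $\theta$ as the parameter of (2.4). It runs from $0$ to $\Theta(h):=\theta(1,h)$, where $\alpha N/3\le\Theta(h)\le2\alpha N$.

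**Lemma 3.3.** *Let $h$ be admissible and let $j$ be odd.*

*i) The angle $\psi_2$ varies by at most $1/10$ on $[\theta_{j-1},\theta_j]\cap[0,\Theta(h)]$.*

*ii) If $\theta_j\le\Theta(h)$, then for every $\theta\in[\theta_{j-1},\theta_j]$,*
$$\big|\psi_1(\theta_j)-\psi_1(\theta_{j-1})-100\,m_2\sin\psi_2(\theta)\big|\le1/10.$$

*For even $j$ the same statements hold with the indices $1$ and $2$ exchanged. Moreover, for all $\theta,\hat\theta\in[0,\Theta(h)]$,*
$$|\psi(\theta)-\psi(\hat\theta)|=O\big(T^{-1/2}(1+|\theta-\hat\theta|)\big). \tag{3.7}$$

The proof is in Section 5.

**Lemma 3.4.** *For $\vartheta\in\mathbb R^2$, let $h(\vartheta)$ have scalar entries $\alpha$ and blocks $\alpha\Sigma(\vartheta_i)$. For each $r\in[0,1]$, the map $\Phi_r$ that sends $\vartheta$ to the value of $\psi$ at $r$ is a diffeomorphism of $\mathbb R^2$. If $r>0$ is fixed and $\vartheta$ varies, then $z=\gamma^{-1}(e+rh(\vartheta))$ satisfies*
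$$r\alpha|\dot\psi|\le\|\dot z\|_z\le2r\alpha|\dot\psi|. \tag{3.8}$$

The proof is in Section 6. The last ingredient is elementary. Call an ordered pair $(f_1,f_2)$ of continuous functions *spread* on a compact interval if, on that interval, the oscillation (maximum minus minimum) of $f_1$ is exactly $14$ and that of $f_2$ is at most $15$.

**Lemma 3.5.** *Let $(f_1,f_2)$ be spread on $I$, and let $\hat f_1,\hat f_2$ be continuous functions with*
$$|\hat f_1-f_1|\le1/10,\qquad|\hat f_2-f_2-m\sin f_1|\le1/10,$$
*where the function $m$ is everywhere at least $30$ or everywhere at most $-30$. Then $(\hat f_2,\hat f_1)$ is spread on each of two subintervals of $I$ with disjoint interiors.*

*Proof.* Since $14>3\pi$, there are $\tau_1<\tau_2<\tau_3$ in $I$ at which $\sin f_1$ alternates between $1$ and $-1$. On each of $[\tau_1,\tau_2]$ and $[\tau_2,\tau_3]$, the endpoint values of $\hat f_2$ differ by at least $60-15-0.2>14$. Shrink each interval until the oscillation of $\hat f_2$ equals $14$. The oscillation of $\hat f_1$ is at most $14.2$. $\square$

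**Theorem 3.6 (Weighted Central Paths).** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $0<\beta\le1/4$ and $\beta^2\sqrt n\ge C$. Then there exist a program (3.1) of rank at most $n$ with integer coefficients of magnitude at most $n$, a weight $\lambda\in K$, and numbers $1<t_1<t_0\le1+\beta$, such that $[t_0\lambda,t_1\lambda]\subset B_\beta$ and every polygon following this segment to accuracy $c\beta$ has at least $\exp(c\beta^2\sqrt n)$ segments.*

*Proof.* Fix a sufficiently large $T$ and put
$$\alpha=\beta/T,\qquad N=\big\lfloor\sqrt{n/(2T)}\big\rfloor,\qquad J=\big\lfloor\alpha^2N/(9A)\big\rfloor .$$
For $C$ large we have $N\ge2$, and $J\ge 2$ is at least a constant multiple of $\beta^2\sqrt n$. Also $\theta_J\le\alpha N/3$. Let $\lambda$ have scalar entries $1$ and both blocks equal to $\left(\begin{smallmatrix}1&\alpha\\\alpha&1\end{smallmatrix}\right)$, and let $t_0=1+3\alpha$, $t_1=1+\alpha$.

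Suppose that a piecewise affine curve $z(\tau)$, $0\le\tau\le1$, follows the segment to accuracy $\alpha/100$. Then $h(\tau)=\gamma(z(\tau))-e$ is admissible, with continuous angles $\vartheta_i(\tau)$ within $0.02$ of $\pi/2$. To each $\tau$ belongs a curve (2.4) ending at $z(\tau)$. Write $\Theta(\tau)=\Theta(h(\tau))$, and let $\psi^j(\tau)$ be the value of $\psi$ at $\theta_j$ on this curve. It is defined and continuous where $\Theta(\tau)\ge\theta_j$, which is everywhere if $j\le J$.

Call an interval *$j$-good* if $\Theta\ge\theta_j$ on it and the pair $(\psi_1^j,\psi_2^j)$ for odd $j$, or $(\psi_2^j,\psi_1^j)$ for even $j$, is spread on it.

We have $m_2\le0.35$ at $\tau=0$ and $m_2\ge0.97$ at $\tau=1$, while $\sin\vartheta_2\ge0.99$. By Lemma 3.3, $\psi_1^1(1)-\psi_1^1(0)>14$, and $\psi_2^1$ has oscillation less than $1$. So a $1$-good interval exists. By Lemmas 3.3 and 3.5, every $j$-good interval on which $\Theta\ge\theta_{j+1}$ contains two $(j+1)$-good intervals with disjoint interiors. We obtain $2^{J-1}$ $J$-good intervals with disjoint interiors. It suffices to show that $z$ is affine on none of them.

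Suppose that $z$ is affine on a $J$-good interval $I$. We first claim that $\kappa(z(\tau))$ has oscillation less than $16$ on $I$. Otherwise it takes values $k$, $k+1$, $k+8$ with $k\equiv N\pmod 8$, at parameters in monotone order. By Lemma 3.2 i), the affine function $(X_1)_{11}+(X_2)_{11}$ has the values $8$, $20$, $8$ there, up to $O(1/T)$. This is impossible. By Lemma 3.2 ii), $\Theta$ therefore has oscillation $O(1)$ on $I$.

Let $\Theta_0=\min_I\Theta$, and choose $j\ge J$ with $\theta_j\le\Theta_0<\theta_{j+1}$. Continuing the subdivision gives a $j$-good interval $I'\subset I$. Let $i$ be $1$ or $2$ according as $j$ is odd or even, so that $\psi_i^j$ has oscillation $14$ on $I'$. Between $\theta_j$ and $\Theta_0$, the angle $\psi_i$ changes by at most $1/10$, by Lemma 3.3 i). Between $\Theta_0$ and $\Theta(\tau)$ it changes by $O(T^{-1/2})\le1/10$, by (3.7).

The value of $\psi_i$ at $r=1$ thus has oscillation at least $13.6>4\pi$ on $I'$. It passes through four consecutive multiples of $\pi$, at parameters in monotone order. At these parameters (3.6) is nonzero and alternates in sign. But the left side of (3.6) is a polynomial of degree at most two in $\tau$, a contradiction.

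The polygon therefore has at least $2^{J-1}$ segments. The theorem follows on taking $c\le1/(100T)$ small enough. $\square$

Together with Corollary 2.4, this shows that the worst-case number of segments at accuracy $c\beta$ is polynomial in $n$ exactly when $\beta=O(n^{-1/4}\sqrt{\log n})$. The accuracy in Theorem 3.6 cannot be relaxed by more than a constant factor, because the constant curve $z_*$ follows every segment in $B_\beta$ to accuracy $\beta$. We have made no attempt to optimize $c$ and $C$.

**Theorem 3.7 (Sharpness of the Variational Bound).** *Under the assumptions of Theorem 3.6, and for suitable absolute $c$ and $C$, the same program has the following property for some $t\in(0,1)$. As $z$ ranges over $\gamma^{-1}(B_\beta)$ and $\Delta$ over nonzero tangent vectors, each of the ratios*
$$\frac{\|\gamma'(z)\Delta\|}{\|\Delta\|_z},\qquad\frac{\|\varphi_t'(z)\Delta\|_{\varphi_t(z)}}{\|\Delta\|_z}$$
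*takes a value at least $\exp(c\beta^2\sqrt n)$ and a value at most $\exp(-c\beta^2\sqrt n)$.*

*Proof.* Use the family $h(\vartheta)$ of Lemma 3.4. The function $\theta(r)$ does not depend on $\vartheta$, so we can define $r_j$ by $\theta(r_j)=\theta_j$ for $j\le J$.

For $0\le j<J$, both $\Phi_{r_J}\circ\Phi_{r_j}^{-1}$ and its inverse have a derivative of norm at least $2^{J-j}$ somewhere. Indeed, Lemma 3.3 supplies the hypotheses of Lemma 3.5 for a stage traversed in either direction, with $m=\pm100$. Start with a segment of length $14$ parallel to the axis of the angle that is nearly constant in the first stage traversed. After $J-j$ stages there are $2^{J-j}$ subintervals with disjoint interiors, on each of which one coordinate has oscillation $14$. The image curve therefore has length at least $14\cdot2^{J-j}$.

Take $j=0$, and note that $\Phi_0=\mathrm{id}$. At $r=r_J$ we have $\|\gamma'(z)\dot z\|=\sqrt2\,r_J\alpha|\dot\vartheta|$. Comparison with (3.8) proves both claims for $\gamma$.

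Next take $j=\lceil J/2\rceil$ and $t=\ln(r_J/r_j)$. Lemma 3.2 ii) gives $r_J/r_j\le2$. The map $\varphi_t$ sends $\gamma^{-1}(e+r_Jh(\vartheta))$ to $\gamma^{-1}(e+r_jh(\vartheta))$, so it acts on the angles as $\Phi_{r_j}\circ\Phi_{r_J}^{-1}$. Now (3.8) proves both claims for $\varphi_t$. Constant factors are absorbed by adjusting $c$ and $C$. $\square$

## 4 Proof of Lemma 3.2

*Proof.* Let $s_k$ be the dual variable of $y_k\ge0$, and let $h_k$ be the corresponding entry of $h$. Lemma 2.2, applied to the scalar coordinates, gives
$$y_ks_k=1+rh_k\in[1,2],\qquad\kappa Y=N^2(1+r\bar h). \tag{4.1}$$
Let $f_k$ be the inner product of $Q_k$ with the vector of diagonal entries of $S_1$ and $S_2$. By (3.3), $f_k=O(1)$. Dual feasibility says that $s_k+T\kappa k+f_k-Tk^2/2$ does not depend on $k$. Hence, for some real $\sigma_0$,
$$s_k=\frac T2(k-\kappa)^2+\sigma_0-f_k. \tag{4.2}$$

Clearly $\kappa>0$. Let $k_0\in\{0,\dots,2N\}$ be an index nearest to $\kappa$. If $l=|k-k_0|\ge2$, then
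$$s_k\ge s_k-s_{k_0}\ge\frac T2l(l-1)-O(1)\ge\frac{Tl^2}8,\qquad\text{so}\qquad y_k\le\frac{16}{Tl^2}. \tag{4.3}$$
In particular $|Y-k_0|\le1+O(N/T)$. If $\kappa>2N$, this gives $Y\ge N$ and $\kappa Y>2N^2$, contrary to (4.1). Hence $\kappa\le2N$ and $|k_0-\kappa|\le1/2$.

By (4.3), some index with $|k-k_0|\le1$ has $y_k\ge1/6$, and thus $s_k\le12$. This gives $\sigma_0\le O(1)$. On the other hand, $s_{k_0}>0$ gives $\sigma_0\ge-T/8-O(1)$. Therefore $|\sigma_0-f_k|\le T/4$ for all $k$, and
$$y_k=\frac2T\,\frac{1+rh_k}{(k-\kappa)^2+\epsilon_k},\qquad|\epsilon_k|\le\frac12. \tag{4.4}$$
It follows that
$$\sum_{|k-\kappa|\ge1}y_k\le\frac{16}T\sum_{l\ge1}l^{-2}<\frac{30}T,$$
which proves i).

Let $H(t)=t/(1+t^2)$. For $|t|\ge1$ and $|\epsilon|\le1/2$ we have $t/(t^2+\epsilon)=H(t)+O(|t|^{-3})$. Hence (4.4) yields
$$Y-\kappa=\sum_k(k-\kappa)y_k=\frac2T\sum_k(1+rh_k)H(k-\kappa)+O(1).$$
By (4.1), this says that $G(\kappa,r)=O(1)$, where
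$$G(t,r)=t+\frac2T\sum_{k=0}^{2N}(1+rh_k)H(k-t)-\frac{N^2(1+r\bar h)}t,\qquad t>0.$$
Since $\sum_k|H'(k-t)|=O(1)$ uniformly in $t$,
$$\partial_tG=1+O(1/T)+N^2(1+r\bar h)/t^2\ge1/2.$$
Also $G\to-\infty$ as $t\to0$. Thus $G(\cdot,r)$ has a unique zero, which we call $N+\theta$. It depends smoothly on $r$ and the scalar entries of $h$, and $\kappa=N+\theta+O(1)$.

As $H$ is odd, $G(N,0)=0$, so $\theta(0,h)=0$. For all $r$ we have $G(N,r)=O(N/T)$, so $\theta=O(N/T)$. At the zero we therefore find
$$\partial_tG=2+O(1/T),\qquad\partial_rG=O(\alpha N/T)-N\bar h\,(1+O(1/T)).$$
Since $\bar h\ge0.99\alpha$, implicit differentiation completes the proof of ii). $\square$

## 5 Proof of Lemma 3.3

*Proof.* In this section a prime denotes $d/d\theta$. By (2.3) and Lemma 2.2, $\|\partial_rz\|_z\le\sqrt2\|h\|=O(\alpha\sqrt T N)$. Lemma 3.2 ii) then gives $\|z'\|_z=O(\sqrt T)$.

Since $y_ks_k\ge1$, we have $|y_k'|/y_k\le\|z'\|_z$. In the Cholesky frame, block $i$ of the element $a$ in Lemma 2.1 is twice the symmetric part of $\Lambda_i^{-1}\Lambda_i'$. Its diagonal entries are $2p_i'/p_i$ and $2q_i'/q_i$. Thus (2.3) and (3.3) give
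$$\sum_k|y_k'|=O(\sqrt T),\qquad\tilde Q'=O(\sqrt T). \tag{5.1}$$

*The equation for the angles.* Regard $R$ and $\xi_i$ as functions of $\tilde Q$, and define the matrix-valued one-form $\omega=(R_{il}\,d\xi_i)_{i,l=1,2}$. It is a fixed smooth form on $[1/2,17]^4$, and this box contains $\tilde Q$. Put
$$\tilde\psi=\psi+\zeta,\qquad\nu_i=\frac\theta N\,m_i\sin\tilde\psi_i.$$
The off-diagonal entry of (3.4) reads $b_i\operatorname{tr}V_i=r\eta_i\sin\psi_i$. We also know that $\operatorname{tr}V_i=2+O(1/T)$, $\zeta=O(1/T)$ and $\theta=\frac12rN\bar h(1+O(1/T))$. Hence $b=\nu+O(\theta/(NT))$. Equations (3.2), (3.5) and (5.1) now give
$$\tilde\psi'=\omega_{\tilde Q}(\tilde Q')\,\nu+O(T^{-1/2}\theta/N). \tag{5.2}$$
In particular $\tilde\psi'=O(\sqrt T\theta/N)=O(T^{-1/2})$, which proves (3.7).

*The integral over a loop.* On the loop of type 1 we have $\xi_2=0$ and $\delta=\ln(p_2q_2/4)-\xi_1$. Put $\ell=\ln2$. There are four edges on which $\xi_1$ varies. On them $p_2q_2$ equals $4,2,8,4$, and $\xi_1$ runs from $0$ to $\ell$, from $\ell$ to $0$, from $0$ to $-\ell$, and from $-\ell$ to $0$, respectively. For every continuous $f$ it follows that
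$$\oint f(\delta)\,d\xi_1=\int_0^\ell\big(f(t)+f(-t)-f(\ell+t)-f(-\ell-t)\big)\,dt.$$
This equals $0$ for $f=\tanh$ and $8\omega_0$ for $f=\operatorname{sech}$. Writing $E_{il}$ for the matrix units, and using symmetry for type 2, we obtain
$$\oint_{\text{type }1}\omega=8\omega_0E_{12},\qquad\oint_{\text{type }2}\omega=8\omega_0E_{21}. \tag{5.3}$$

*Comparison with the polygon.* Let $\Pi:\mathbb R\to\mathbb R^4$ be the piecewise linear interpolant with $\Pi(k)=Q_k$. Let $\phi$ be the continuous function that equals $0$ below $30/T$, equals $1$ above $1-30/T$, and is linear in between. Define the Lipschitz function
$$\sigma=\sum_{k=1}^{2N}\phi\Big(\sum_{l\ge k}y_l\Big).$$
Suppose that $\kappa\in[k,k+1]\subset[0,2N]$. By Lemma 3.2 i), the terms with index at most $k$ are locally equal to $1$, and those with index at least $k+2$ are locally equal to $0$. The remaining term is $y_{k+1}+O(1/T)$. Together with (3.3), (5.1) and Lemma 3.2 ii), this shows that $\hat Q:=\Pi(\sigma)$ satisfies
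$$\sigma=N+\theta+O(1),\qquad\tilde Q-\hat Q=O(1/T),\qquad\hat Q'=O(\sqrt T)\ \text{ a.e.} \tag{5.4}$$
By the product rule, (5.1) and (5.4), almost everywhere
$$\omega_{\tilde Q}(\tilde Q')=\omega_{\hat Q}(\hat Q')+\big(\omega_{\hat Q}(\tilde Q-\hat Q)\big)'+O(T^{-1/2}). \tag{5.5}$$

Let $W(t)$ be the integral of $\omega$ along $\Pi$ from parameter $N$ to parameter $t$. It is Lipschitz with an absolute constant, and $\omega_{\hat Q}(\hat Q')=(W(\sigma))'$ almost everywhere. This does not require $\sigma$ to be monotone.

Let $j$ be odd and let $\theta$ lie in stage $j$. All complete loops between the parameters $N+\theta_{j-1}$ and $N+\theta$ have type 1. So (5.3) and (5.4) imply
$$W(\sigma)-W(N+\theta_{j-1})=\omega_0E_{12}(\theta-\theta_{j-1})+O(1).$$
Combining this with (5.5), we find a Lipschitz matrix function $D=O(1)$ such that, almost everywhere in the stage,
$$\omega_{\tilde Q}(\tilde Q')=\omega_0E_{12}+D'+O(T^{-1/2}). \tag{5.6}$$

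*Integration over a stage.* Assume $\theta_{j-1}\le\Theta(h)$. Let $\theta^+=\min(\theta_j,\Theta(h))$ and $\epsilon=\theta^+/N=O(1/T)$. Then
$$\epsilon\,(\theta^+-\theta_{j-1})\le(\theta_j^2-\theta_{j-1}^2)/N=A=O(1).$$
On $[\theta_{j-1},\theta^+]$ we have $\nu=O(\epsilon)$ and $\nu'=O(1/N+\epsilon^2\sqrt T)$. Integration by parts over any subinterval therefore gives
$$\int D'\nu=[D\nu]-\int D\nu'=O(\epsilon\sqrt T)=O(T^{-1/2}).$$
The error terms of (5.2) and (5.6) also contribute $O(T^{-1/2})$ in total. Hence, for $\theta\in[\theta_{j-1},\theta^+]$,
$$\tilde\psi(\theta)-\tilde\psi(\theta_{j-1})=\omega_0E_{12}\int_{\theta_{j-1}}^\theta\nu+O(T^{-1/2}). \tag{5.7}$$

The second component of (5.7) shows that $\tilde\psi_2$, and with it $\psi_2$, varies by $O(T^{-1/2})$. This proves i). If $\theta^+=\theta_j$, we may consequently replace $\sin\tilde\psi_2$ in the first component by $\sin\psi_2(\theta)$, for any fixed $\theta$ in the stage, at a cost of $O(T^{-1/2})$. Since
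$$\omega_0\int_{\theta_{j-1}}^{\theta_j}\frac tN\,dt=\frac{\omega_0A}2=100,$$
claim ii) follows. For even $j$, replace $E_{12}$ by $E_{21}$. $\square$

## 6 Proof of Lemma 3.4

*Proof.* We have $\Phi_0=\mathrm{id}$. Fix $r>0$, let $\vartheta$ vary, and apply Lemma 2.1 to the Cholesky frames along the resulting curve. The scalar entries of $v$ are constant. By (3.4),
$$V_i=\bar vI+\frac{r\alpha}{2\bar v}\Sigma(\psi_i),\qquad\bar v=\frac{\sqrt{1+r\alpha}+\sqrt{1-r\alpha}}2.$$
Hence $2\|\dot v\|=\sqrt2\,r\alpha|\dot\psi|/\bar v$.

The derivation $\Omega$ vanishes on the scalar coordinates. On block $i$ it is the commutator with the skew part of $\Lambda_i^{-1}\dot\Lambda_i$. The skew part of a triangular matrix has Frobenius norm at most that of its symmetric part, which here is half the corresponding block of $a$. Since $V_i=I+O(\alpha)$, inequality (2.3) gives
$$\|\Omega v\|=O(\alpha\|a\|)=O(\alpha\|\dot z\|_z).$$
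The identity $\|\dot z\|_z=2\|\dot v+\Omega v\|$ therefore yields $\|\dot z\|_z=(\sqrt2+O(\alpha))\,r\alpha|\dot\psi|$. This proves (3.8).

If $\dot\vartheta\ne0$, then $\dot z\ne0$ because $\gamma$ is a diffeomorphism, and so $\dot\psi\ne0$ by (3.8). Thus $\Phi_r$ is a local diffeomorphism. The map $\Phi_r-\mathrm{id}$ is $2\pi$-periodic in each variable, so $\Phi_r$ is proper. A proper local diffeomorphism of $\mathbb R^2$ is a covering map, and hence a diffeomorphism. $\square$
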